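# Degrees of Undecidability for Finite-State Diagrams in the Refinement Calculus of Reactive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Refinement Calculus of Reactive Systems (RCRS) of Preoteasa, Dragomir and Tripakis checks validity, input-receptiveness and refinement of block diagrams by simplifying them to atomic components. In the presence of feedback, this is known to work for deterministic diagrams without algebraic loops. We determine how far the three checks can be extended when all types are finite and feedback has its RCRS semantics. Consider three features of a diagram: memory, non-deterministic choice, and algebraic loops. The checks are decidable for diagrams with at most one feature, and undecidable as soon as any two are allowed. We find the exact degree in every case. The worst case needs no memory: for stateless Boolean diagrams with choice and algebraic loops, validity is $\Sigma^2_1$-complete and refinement is $\Pi^2_2$-complete. One such diagram is equivalent to a wire if the continuum hypothesis holds, and rejects every input otherwise.

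## 1 Introduction

This paper studies the limits of automatic reasoning in RCRS [1], a compositional theory of reactive systems whose components may be non-deterministic and may reject inputs. RCRS is intended to serve as a behavioral type system. Its basic questions are whether a component accepts some input (*validity*), whether it accepts all inputs (*input-receptiveness*), and whether it may be replaced by another (*refinement*).

The method of [1] first simplifies a composite component into an atomic one and then reduces each question to a formula. Over finite types these formulas are decidable. Simplification is proved to succeed for components without feedback, and for components that are both deterministic and free of algebraic loops. The semantics, however, is defined for all components. Extending the symbolic treatment of feedback to non-deterministic components and to algebraic loops is left open in [1, §5.5 and §8].

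We show that neither hypothesis can be dropped without losing decidability, even over finite types. Table 1 gives the full picture.

| Features allowed | Validity | Input-receptiveness | Refinement |
|---|---|---|---|
| at most one of the three | decidable | decidable | decidable |
| memory and choice | $\Pi^0_1$ | $\Pi^0_1$ | $\Pi^0_2$ |
| memory and algebraic loops | $\Sigma^0_2$ | $\Pi^1_1$ | $\Pi^1_1$ |
| choice and algebraic loops | $\Sigma^2_1$ | $\Sigma^2_1$ | $\Pi^2_2$ |
| all three | $\Sigma^2_1$ | $\Sigma^2_1$ | $\Pi^2_2$ |

*Table 1: The three problems for diagrams over finite types. Each undecidable problem is many-one complete for the class shown.*

The results have four parts:

1. With memory and choice, the sets of legal inputs are exactly the effectively closed sets. One feedback wire, with a delay on it, suffices (§5).
2. With memory and algebraic loops, they are exactly the $\Sigma^0_2$ sets (§6).
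3. With choice and algebraic loops, every existential sentence of third-order arithmetic compiles into a stateless Boolean diagram. The diagram is a wire if the sentence is true and fails otherwise. Adding memory yields a diagram that is a plain assertion, yet is equivalent to no atomic component over the integers and reals with Borel operations (§7).
4. With at most one feature, the semantics is definable in monadic second-order logic and all three problems are decidable (§8).

### 1.1 Contributions of this paper and relation to prior work

Decidability for memory alone follows from [1]. The other entries of Table 1 are, to our knowledge, new. We know of no earlier undecidability result for RCRS over finite types.

It is observed in [1] that feedback can produce angelic choice, which no atomic component expresses. That observation leaves open whether a richer symbolic format could restore the decision procedures. It also leaves open whether every diagram with an ordinary relational semantics can be simplified. Theorems 1–3 exclude the first possibility, and Corollary 3 excludes the second for the usual arithmetic logics.

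Our definitions and section references follow the arXiv version of [1]. The results concern the feedback operator defined there, not the different operator of [3]. We credit the techniques that we borrow in §9.

## 2 Preliminaries

**Traces.** Types are finite and nonempty unless stated otherwise, and $\mathbb B=\{0,1\}$. A trace of type $X$ is an element $x\in X^\omega$, and $x|k$ is its prefix of length $k$. For $P\subseteq X^k$, let $P^\uparrow=\{x: x|k\in P\}$. Tuples of traces are identified with traces of tuples. The unit type has one trace, written $*$. We identify $\mathbb B^\omega$ with the Boolean algebra $\mathcal P(\mathbb N)$, whose bottom and top are also written $0$ and $1$. We work in ZFC.

**Effective sets.** A set of traces is *effectively closed*, or $\Pi^0_1$, if its complement is a computably enumerable union of cylinders. These sets are uniformly closed under finite unions, computable intersections, computable preimages, and both quantifiers over traces. The existential case uses compactness. Given indices, non-emptiness and fullness of such a set are $\Pi^0_1$ statements, and inclusion is $\Pi^0_2$.

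A $\Sigma^0_2$ set is the union of a computable sequence of effectively closed sets. These sets are uniformly closed under finite intersections, computable unions, and existential quantification over traces.

We use that non-halting is $\Pi^0_1$-complete, that totality of programs is $\Pi^0_2$-complete, and that well-foundedness of computable trees is $\Pi^1_1$-complete [7].

**Third-order arithmetic.** Let $\psi$ range over formulas of arithmetic that quantify over numbers and sets of numbers, with additional predicates $\mathcal X,\mathcal Y\subseteq\mathcal P(\mathbb N)$. The class $\Sigma^2_1$ is defined by formulas $\exists\mathcal Y\,\psi$, and $\Pi^2_2$ by formulas $\forall\mathcal X\exists\mathcal Y\,\psi$.

**One-way cellular automata.** We need a standard simulation in the following form.

**Lemma 1.** *From an effectively closed $P\subseteq X^\omega$ one can compute a finite set $\Gamma$, letters $s,\square\in\Gamma$, a set $H\subseteq\Gamma\setminus\{\square\}$, and a map $\delta:X\times\Gamma^2\to\Gamma$ with $\delta(\xi,\square,\square)=\square$, such that the following holds. For $x\in X^\omega$ and $j\in\mathbb Z$, put*
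$$\gamma_0(0)=s,\qquad \gamma_0(j)=\square\ \ (j\ne0),\qquad \gamma_{t+1}(j)=\delta\big(x(t),\gamma_t(j-1),\gamma_t(j)\big).$$
*Then $x\in P$ iff no $\gamma_t(j)$ lies in $H$. Moreover, $\gamma_t(j)=\square$ unless $0\le j\le t$.*

*Proof.* Take a one-tape Turing machine that has $x$ on a read-only track and halts iff $x\notin P$. Start with that track empty. Let a token move right from cell $0$, writing $x(t)$ into cell $t$ at step $t$. The machine starts at cell $0$ one step later, so it only reads cells that have been written.

The configurations $\epsilon_t$ evolve by a rule of radius one that depends on $x(t)$ and maps three blank cells to a blank cell. Put $\gamma_t(j)=(\epsilon_t(2j-t),\epsilon_t(2j-t+1))$. Then $\gamma_{t+1}(j)$ depends on $x(t)$ and on cells $2j-t-2,\dots,2j-t+1$ of $\epsilon_t$. These cells make up $\gamma_t(j-1)$ and $\gamma_t(j)$. Let $H$ consist of the pairs containing the halting state. The last claim follows by induction on $t$. ∎

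## 3 Language

### 3.1 Finite-State Diagrams

**Definition 1 (Diagram).** A *diagram* is a well-typed term
$$C::=A\ \mid\ \mathtt{Any}\ \mid\ C\,;C\ \mid\ C\parallel C\ \mid\ \mathtt{fdbk}(C).$$
Here $A$ is a *deterministic atom* over finite types. It has an initial state and three total expressions in the current state and inputs, giving the outputs, the next state and a Boolean *guard*. The atom $\mathtt{Any}$ has no input and one unconstrained Boolean output. The operator $\mathtt{fdbk}$ connects the first output to the first input and hides both.

In the notation of [1], $A$ is a `det` or `stateless_det` component, and $\mathtt{Any}=\mathtt{stateless}((),y,\mathtt{true})$. Every finite symbolic transition system of [1] is equivalent to a diagram: feed copies of $\mathtt{Any}$ to an atom that uses them to select an initial state and an enabled transition.

**Examples.** We use the following stateless atoms with guard true:
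$$\mathtt{Id}:x\mapsto x,\qquad \mathtt{Split}:x\mapsto(x,x),\qquad \mathtt{Xor}:(u,s)\mapsto u\oplus s,\qquad \mathtt{Sink}:x\mapsto().$$
The atom $\mathtt{Zero}$ has one Boolean input $t$, no output, and guard $t=0$.

### 3.2 Memory, Choice and Algebraic Loops

We use the output-input dependency relation $\mathbf{OI}$ of [1, §5.7.1], extended by $\mathbf{OI}(\mathtt{Any})=\emptyset$. For a deterministic atom, $(i,j)\in\mathbf{OI}(A)$ iff input $j$ occurs in the expression for output $i$. Serial composition composes these relations, and parallel composition takes their disjoint union. Finally, $(i,j)\in\mathbf{OI}(\mathtt{fdbk}(D))$ iff $\mathbf{OI}(D)$ contains $(i+1,j+1)$, or contains both $(i+1,1)$ and $(1,j+1)$.

**Definition 2 (Features).** A diagram has *memory* if one of its atoms has a state variable. It has *choice* if it contains $\mathtt{Any}$. It has an *algebraic loop* if it has a subterm $\mathtt{fdbk}(D)$ with $(1,1)\in\mathbf{OI}(D)$.

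## 4 Semantics

### 4.1 Monotonic Property Transformers

We recall the semantics of [1, §4]. A diagram $C$ denotes a monotonic map $[\![C]\!]$ from sets of output traces to sets of input traces.

For a deterministic atom, $x\in[\![A]\!](q)$ iff the guard holds throughout the run on $x$ and the output lies in $q$. Also, $*\in[\![\mathtt{Any}]\!](q)$ iff $q=\mathbb B^\omega$. Serial composition is composition of maps. Parallel composition is the product, which for any number of factors reads
$$(x_1,\dots,x_n)\in(S_1\otimes\dots\otimes S_n)(q)\iff\exists p_1,\dots,p_n:\ \prod_i p_i\subseteq q\ \wedge\ \forall i:\ x_i\in S_i(p_i).\tag{1}$$
Write $\mathsf{Skip}$ for the identity, $\mathsf{Fail}$ for $q\mapsto\emptyset$, and $\{p\}$ for the assertion $q\mapsto p\cap q$. By monotonicity,
$$(a,x)\in(S\otimes\mathsf{Skip})(p)\iff a\in S(p_x),\qquad\text{where }p_x=\{b:(b,x)\in p\}.\tag{2}$$

Let $S=[\![D]\!]$ have inputs $(u,x)$ and outputs $(u,y)$, with $u$ of type $U$ and $y$ of type $Y$. Then $[\![\mathtt{fdbk}(D)]\!]$ is
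$$\mathsf{Feedback}(S)=\{x\leadsto u,y,x\}\circ\mathsf{Fusion}_{n\in\mathbb N}(T^n\circ I_n)\circ[u,y,x\leadsto y].$$
The ingredients are as follows:

- $[w\leadsto f(w)]$ takes preimages under $f$.
- $\{x\leadsto u,y,x\}$ maps $p$ to $\{x:\exists u,y\ (u,y,x)\in p\}$.
- $T=[u,y,x\leadsto u,x,x]\circ(S\otimes\mathsf{Skip})$.
- $w\in I_n(p)$ iff $p$ contains every trace that agrees with $w$ at all positions $i$ with $i+1<n$.
- $w\in\mathsf{Fusion}_n(S_n)(q)$ iff there are sets $p_n$ with $\bigcap_n p_n\subseteq q$ and $w\in S_n(p_n)$ for all $n$.

The set of *legal inputs* is $\mathsf{legal}(C)=[\![C]\!](\top)$, where $\top$ is the set of all output traces. A diagram is *valid* if this set is nonempty, and *input-receptive* if it contains all traces. We write $C\preceq C'$, and say that $C'$ *refines* $C$, if $[\![C]\!](q)\subseteq[\![C']\!](q)$ for all $q$.

### 4.2 Unrolling Feedback

Let $S^{(1)}=S$, and define $S^{(n+1)}$ by
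$$(u,x)\in S^{(n+1)}(q)\iff(u,x)\in S\big(\{(u',y'):(u',x)\in S^{(n)}(q)\}\big).$$
By (2), $S^{(n)}$ is the semantics of a diagram $D^{(n)}$ made from $n$ copies of $D$ and wiring, with no additional feedback.

**Lemma 2.** *We have $x\in\mathsf{Feedback}(S)(q)$ iff there are a trace $u$ and sets $P_k\subseteq(U\times Y)^k$, for $k\ge0$, such that*

*(a) $(u,x)\in S^{(k+1)}(P_k^\uparrow)$ for all $k$;*

*(b) $y\in q$ whenever $(v,y)\in\bigcap_kP_k^\uparrow$.*

*Proof.* By (2) and induction, $(u,y,x)\in T^n(p)$ iff $(u,x)\in S^{(n)}(p_x)$, for $n\ge1$.

Suppose that $u$, $y_0$ and $(p_n)$ witness the definition of feedback. The condition for $n=0$ forces $p_0=\top$. The set $(I_{k+1}(p_{k+1}))_x$ has the form $P_k^\uparrow$, and these $P_k$ satisfy (a). If $(v,y)$ lies in every $P_k^\uparrow$, then $(v,y,x)$ lies in every $p_n$. This gives (b).

Conversely, take any $y_0$, and put $p_0=\top$ and $p_{k+1}=P_k^\uparrow\times X^\omega$. Since $I_{k+1}(p_{k+1})=p_{k+1}$, these are witnesses. ∎

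### 4.3 Demonic and Angelic Forms

**Definition 3 (Forms).** A transformer $S$ has *demonic form* $(p,r)$ if
$$x\in S(q)\iff x\in p\ \wedge\ r(x)\subseteq q.$$
It has *angelic form* $(M,r)$ if
$$x\in S(q)\iff x\in M\ \vee\ r(x)\cap q\ne\emptyset.$$
In both cases $r$ is a relation from input traces to output traces.

When $[\![C]\!]$ has one of these forms, monotonicity shows that $C\preceq C'$ is equivalent to, respectively,
$$\forall x\in p:\ x\in[\![C']\!](r(x)),\tag{3}$$
$$M\subseteq[\![C']\!](\emptyset)\ \ \wedge\ \ \forall(x,y)\in r:\ x\in[\![C']\!](\{y\}).\tag{4}$$

Now let $S$ be an argument of feedback in either form, and fix $x$. A *path* of length $n$ from $u_0$ is a sequence $(u_1,y_1),\dots,(u_n,y_n)$ with $(u_{i+1},y_{i+1})\in r(u_i,x)$. It *visits* $u_0,\dots,u_n$, and its *end* is its last pair. A pair $(v,y)$ is a *limit* of $u$ if, for every $k$, some path of length $k+1$ from $u$ has an end that agrees with $(v,y)$ on the first $k$ positions.

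**Lemma 3.** *Let $S$ have demonic form $(p,r)$. Call $u$ safe for $x$ if $(u',x)\in p$ for every $u'$ visited by a path from $u$, including $u$ itself. Then $x\in\mathsf{Feedback}(S)(q)$ iff there is a safe $u$ all of whose limits $(v,y)$ satisfy $y\in q$.*

*Proof.* Condition (a) says that $u$ is safe and that each $P_k$ contains the length-$k$ prefixes of the ends of all paths of length $k+1$. For the least such sets, $\bigcap_kP_k^\uparrow$ is the set of limits of $u$. ∎

**Lemma 4.** *Let $S$ have angelic form $(M,r)$. Then $\mathsf{Feedback}(S)$ has the following angelic form $(M',r')$. We have $y\in r'(x)$ iff $(v,y)$ is a limit of $u$ for some $u,v$. We have $x\in M'$ iff some $u$ satisfies one of two conditions:*

*(i) $(u,x)\in M$;*

*(ii) there are paths of every length from $u$, and for some $k<l$ two of them, of lengths $k+1$ and $l+1$, have ends that differ within the first $k$ positions.*

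*Proof.* In case (i), the sets $P_k=\emptyset$ satisfy Lemma 2 for every $q$. In case (ii), choose one path of each length, including the two given ones. Let $P_k$ contain only the length-$k$ prefix of the end of the chosen path of length $k+1$. Then (a) holds and (b) is vacuous. If $(v,y)$ is a limit of $u$ and $y\in q$, take $P_k=\{(v,y)|k\}$.

Conversely, let $u$ and $(P_k)$ satisfy Lemma 2, and suppose $x\notin M'$. No pair $(u',x)$ lies in $M$, so (a) gives, for each $k$, a path of length $k+1$ with an end $w_k\in P_k^\uparrow$. As (ii) fails, the words $w_k|k$ are prefixes of a single trace $(v,y)$. This trace is a limit of $u$, and $y\in q$ by (b). ∎

**Examples.** On Boolean wires, define
$$\mathtt{Angel}=\mathtt{fdbk}(\mathtt{Split}),\qquad\mathtt{Assume}=\mathtt{fdbk}(\mathtt{Xor}),\qquad\mathtt{Test}=(\mathtt{Assume}\parallel\mathtt{Id})\,;\mathtt{Zero}.$$
For $\mathtt{Split}$, the only limit of $u$ is $(u,u)$. For $\mathtt{Xor}$, the path from $u$ alternates between $u\oplus s$ and $u$, so a limit exists iff $s=0$. Lemma 3 and (2) give
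$$\begin{aligned}*\in[\![\mathtt{Angel}]\!](q)&\iff q\ne\emptyset,\\ s\in[\![\mathtt{Assume}]\!](q)&\iff s\ne0\ \vee\ q\ne\emptyset,\\ (s,t)\in[\![\mathtt{Test}]\!](q)&\iff s\ne0\ \vee\ (t=0\wedge q\ne\emptyset).\end{aligned}\tag{5}$$
The first equivalence is the angelic choice noted in [1]. The last says that $(s,t)$ is legal for $\mathtt{Test}$ iff $s=0\Rightarrow t=0$, an implication between equations on entire traces.

## 5 Diagrams with Memory and Choice

### 5.1 Effective Demonic Forms

**Lemma 5.** *From a diagram $C$ without algebraic loops one can compute an effectively closed set $p$ and a total computable map $F(x,c)$, with $c\in\mathbb B^\omega$, such that:*

1. *$[\![C]\!]$ has demonic form $(p,r)$, where $r(x)=\{F(x,c):c\in\mathbb B^\omega\}$;*
2. *for fixed $c$, output $i$ of $F(x,c)$ at time $t$ is determined by $x|t$ and the values $x_j(t)$ with $(i,j)\in\mathbf{OI}(C)$.*

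*Proof.* We use induction, coding finite or infinite sequences of traces $c$ as one trace. Atoms are immediate. For parallel composition, take products. For serial composition, take the set $\{x\in p_1:\forall c\ F_1(x,c)\in p_2\}$ and the map $F_2(F_1(x,c),c')$.

Let $C=\mathtt{fdbk}(D)$, where $D$ has data $p,F$. Fix $x$, and let $f_c(u)$ be the first output of $F(u,x,c)$. Since $(1,1)\notin\mathbf{OI}(D)$, the prefix $u|k$ determines $f_c(u)|(k+1)$. Hence, for $\bar c=(c_0,c_1,\dots)$, the first $k$ letters of $f_{c_1}\circ\dots\circ f_{c_k}(u)$ do not depend on $u$. As $k$ grows, these words extend one another and define a computable trace $\lambda(x,\bar c)$. Put
$$G(x,\bar c)=F(\lambda(x,\bar c),x,c_0).$$

The ends of the paths of length $k+1$ from $u$ are the pairs $F(f_{c_1}\circ\dots\circ f_{c_k}(u),x,c_0)$. Their first $k$ letters are those of $G(x,\bar c)$. So the limits of every $u$ form the closure of the range of $G(x,\cdot)$. This range is compact, hence closed.

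By Lemma 3, we may take the $y$-part of $G$ as the new map, and the set of $x$ that have a safe $u$ as the new set. Safety is an effectively closed condition on $(u,x)$, so its projection is effectively closed.

Finally, $\lambda|t$ is determined by $x|t$. The letter $\lambda(t)$ is determined by $x|t$ and the $x_j(t)$ with $(1,j+1)\in\mathbf{OI}(D)$. Substituting into $F$ gives part 2. ∎

### 5.2 Simulation by Restarting

The definition of feedback resolves non-determinism afresh in each iteration. One iteration can therefore start a computation, and the following ones can continue it.

**Lemma 6.** *From an effectively closed $P\subseteq X^\omega$ one can compute a diagram $C$ with one feedback operator, no algebraic loop and no outputs, such that $\mathsf{legal}(C)=P$.*

*Proof.* Apply Lemma 1. Let $U=\Gamma\cup\{\#\}$, where $\#$ is new, and put
$$u_t=\#^t\,\gamma_t(0)\,\gamma_t(1)\cdots.$$
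Define an atom $A$ with inputs $(u,x,c)$ and one output of type $U$. Its guard says that the current letter of $u$ is not in $H$.

- If $c(0)=1$, it outputs $u_0=s\square\square\cdots$.
- If $c(0)=0$, it outputs $\#$ up to and including the first time $t$ with $u(t)\ne\#$, and stores $x(t)$. At time $t+1+j$ it outputs $\delta(x(t),u(t+j-1),u(t+j))$, reading $\#$ and $u(-1)$ as $\square$.

In the second mode, $A$ maps $u_t$ to $u_{t+1}$. It needs finitely many states, and its output expression mentions only the state and $c$. Thus
$$C=\mathtt{fdbk}\big((\mathtt{Id}\parallel\mathtt{Id}\parallel\mathtt{Any})\,;A\big)$$
has no algebraic loop.

From every $u$ there is a path visiting any given $u_t$, while paths from $u_0$ visit only the traces $u_t$. So a safe $u$ exists iff no $u_t$ contains a letter of $H$, that is, iff $x\in P$. Lemma 3 with $q=\top$ completes the proof. ∎

**Theorem 1.** *For diagrams without algebraic loops, the sets of legal inputs are exactly the effectively closed sets. Validity and input-receptiveness are $\Pi^0_1$-complete, and refinement is $\Pi^0_2$-complete.*

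*Proof.* Lemmas 5 and 6 give the first claim and the two $\Pi^0_1$ upper bounds. By (3), $C\preceq C'$ iff $p$ is included in
$$\{x\in p':\forall c'\,\exists c\ \ F(x,c)=F'(x,c')\}.$$
This set is effectively closed, so refinement is in $\Pi^0_2$.

For $\Pi^0_1$-hardness, let $P$ be empty if a given program halts, and full otherwise.

For refinement, Lemma 5 shows that $\preceq$ between diagrams without outputs or algebraic loops is inclusion of legal sets. Given a program, let $P\subseteq\mathbb B^\omega$ contain $0$ and each $x\ne0$ such that the program diverges on $\min x$. This set is effectively closed, and $P\subseteq\{0\}$ iff the program is total. ∎

Atomic components of [1] over finite types have $\omega$-regular legal sets. Taking a $P$ that is not $\omega$-regular, we obtain the following.

**Corollary 1.** *There is a finite non-deterministic transition system whose first output does not depend on its current first input, and whose feedback is equivalent to no atomic component over finite types.*

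## 6 Diagrams with Memory and Algebraic Loops

### 6.1 Effective Angelic Forms

**Lemma 7.** *From a diagram without choice one can compute an angelic form $(M,r)$ in which $M$ is $\Sigma^0_2$ and $r$ is effectively closed.*

*Proof.* For an atom, $M$ is empty and $r$ is its graph restricted to legal inputs. Serial composition has
$$M=M_1\cup r_1^{-1}(M_2),\qquad r(x)=\bigcup_{z\in r_1(x)}r_2(z).$$
With $L_i=M_i\cup\operatorname{dom}r_i$, equation (1) shows that parallel composition has
$$M=(M_1\times L_2)\cup(L_1\times M_2),\qquad r(x_1,x_2)=r_1(x_1)\times r_2(x_2).$$
For feedback, use Lemma 4. The statement that a path of length $n$ from $u$ ends in $w$ is effectively closed in $(u,x,w)$, uniformly in $n$. Hence $r'$ is effectively closed, and so is condition (ii) for fixed $k,l$. It follows that $M'$ is $\Sigma^0_2$. ∎

### 6.2 Simulation by Counting

Without choice, we cannot force a restart as in Lemma 6, and the first trace on the feedback wire is arbitrary. We use a binary counter to make every orbit display the whole computation.

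**Lemma 8.** *From an effectively closed $P\subseteq X^\omega$ one can compute a deterministic atom $B$ with $\mathsf{legal}(\mathtt{fdbk}(B))=P$.*

*Proof.* Apply Lemma 1, and let $U=\mathbb B\times\Gamma$. On inputs $u=(d,\ell)$ and $x$, the atom outputs $(d',\ell')$. Here $d'=d+1$ in binary, least significant bit first, and
$$\ell'(t)=\begin{cases}\square&\text{if }d'(t)=1,\\ s&\text{if }d'(t)=0\text{ and }t=0,\\ \delta\big(x(t-1),\ell(t-1),\ell'(t-1)\big)&\text{if }d'(t)=0\text{ and }t>0.\end{cases}$$
The guard is $\ell(t)\notin H$. The state holds the carry and the letters of the previous step.

Fix $x$. For $n\in\mathbb N$, define
$$w_n(t)=\big(\text{bit }t\text{ of }n,\ \ \gamma_t(n\bmod2^{t+1})\big).$$
We claim that $B$ maps $w_n$ to $w_{n+1}$. The bits are correct. For the letters we use induction on $t$, the case $t=0$ being immediate. Let $t>0$ and $j=(n+1)\bmod2^{t+1}$.

- If $d'(t)=1$, then $j\ge2^t>t$, so $\gamma_t(j)=\square=\ell'(t)$.
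- If $d'(t)=0$, then $j<2^t$, and $\ell'(t-1)=\gamma_{t-1}(j)$ by induction. Also $\ell(t-1)=\gamma_{t-1}(j-1)$. For $j=0$ this holds because $\gamma_{t-1}(2^t-1)$ and $\gamma_{t-1}(-1)$ are both blank. Hence $\ell'(t)=\gamma_t(j)$.

This proves the claim. In particular, $w_0$ is safe if $x\in P$.

Now let $u_0,u_1,\dots$ be any orbit, and fix $N$. Let $n$ be the number spelled by bits $0,\dots,N$ of $u_0$. For every $m$, the bits of $u_m$ and $w_{n+m}$ agree in these positions. Induction on $t\le N$, using the rule for $\ell'$, gives
$$u_m(t)=w_{n+m}(t)\qquad\text{for all }m>t.$$
Thus every $\gamma_N(j)$ with $0\le j\le N$ occurs in the orbit. As $N$ was arbitrary, no $u_0$ is safe if $x\notin P$. Lemma 3 completes the proof. ∎

**Theorem 2.** *For diagrams without choice, the sets of legal inputs are exactly the $\Sigma^0_2$ sets. Validity is $\Sigma^0_2$-complete. Input-receptiveness and refinement are $\Pi^1_1$-complete.*

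*Proof.* By Lemma 7, the legal set $M\cup\operatorname{dom}r$ is $\Sigma^0_2$. Its non-emptiness is therefore a $\Sigma^0_2$ statement, and its fullness is $\Pi^1_1$. By (4), refinement says that $M\subseteq M'$ and that every $(x,y)\in r$ satisfies $x\in M'$ or $(x,y)\in r'$. This is $\Pi^1_1$.

Conversely, let $Q=\bigcup_nP_n$ be a $\Sigma^0_2$ set. The set
$$P=\{(x,z):z=0\ \vee\ x\in P_{\min z}\}$$
is effectively closed. Let $B$ be its atom from Lemma 8, and let $W$ map $(x,z)$ to $(x,z,z,1)$. Put
$$C=(\mathtt{Id}\parallel\mathtt{Angel})\,;W\,;(\mathtt{fdbk}(B)\parallel\mathtt{Test}).$$
By (1) and (5), $x$ is legal for $C$ iff $(x,z)\in P$ for some $z\ne0$. So $\mathsf{legal}(C)=Q$.

Given a $\Sigma^0_2$ sentence $\exists n\forall m\,\theta(n,m)$, let $P_n$ be full if $\forall m\,\theta(n,m)$ holds, and empty otherwise. This proves hardness of validity.

Given a computable tree on $\mathbb N$, let $Q$ contain the traces with finitely many ones, and the traces with a prefix $0^{n_1}1\cdots0^{n_k}1$ such that $(n_1,\dots,n_k)$ is outside the tree. Then $Q$ is full iff the tree is well-founded. This proves hardness of input-receptiveness. Finally, $C$ has no outputs, so it is input-receptive iff $\mathtt{Sink}\preceq C$. ∎

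## 7 Diagrams with Choice and Algebraic Loops

Here the hardness comes from parallel composition. Two subdiagrams can each answer an arbitrary trace with an angelically chosen one, and by (1) neither answer may depend on the other question. The diagram thus quantifies over functions on traces. We first use this to solve functional equations, and then encode arithmetic in such equations.

### 7.1 From Equations to Diagrams

**Definition 4 (Equation system).** An *equation system* $E$ is a finite set of equations between terms built from variables, Boolean operations, a constant $\mathsf x$, a unary operation $\mathsf{sh}$, and *unknown* function symbols. A distinguished binary unknown $g$ occurs in $E$.

A *solution at* $x\in\mathcal P(\mathbb N)$ interprets the unknowns as functions on $\mathcal P(\mathbb N)$ so that all equations hold for all values of the variables. Here $\mathsf x$ denotes $x$, and $\mathsf{sh}(a)=\{i+1:i\in a\}$ is the unit delay.

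Write $C^n$ for $n$ parallel copies of $C$, and put
$$\mathtt{Row}_n=\mathtt{Any}^n\,;(\mathtt{Id}^n\parallel\mathtt{Angel}),\qquad\mathtt{Row}_0=\mathtt{Angel}.$$
Then $*\in[\![\mathtt{Row}_n]\!](q)$ iff $\forall\bar a\,\exists b\ (\bar a,b)\in q$. Equivalently, $q$ contains the graph of an $n$-ary function.

**Lemma 9.** *From $E$ one can compute a diagram $H_E$ with Boolean wires, one input and three outputs, such that*
$$x\in[\![H_E]\!](q)\iff E\text{ has a solution at }x\text{ with }\operatorname{graph}(g)\subseteq q.$$
*Its only feedback subterms are $\mathtt{Angel}$ and $\mathtt{Assume}$. It has no memory if $\mathsf{sh}$ does not occur in $E$.*

*Proof.* Using exclusive or and join, combine $E$ into one equation $e(\bar z)=0$. List the occurrences of unknowns in $e$, innermost first. Let occurrence $j$, for $1\le j\le m$, have symbol $f_j$ of arity $n_j$.

Replace occurrence $j$ by a new variable $b_j$. Its arguments become a tuple $\bar\tau_j$ of terms without unknowns, in the variables $\bar z,b_1,\dots,b_{j-1}$. The term $e$ becomes a term $\hat e$ without unknowns. Fix $j_0$ with $f_{j_0}=g$.

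*The diagram.* Let
$$\mathtt{Front}=\mathtt{Id}\parallel\mathtt{Any}^{|\bar z|}\parallel\mathtt{Row}_{n_1}\parallel\dots\parallel\mathtt{Row}_{n_m}\parallel\mathtt{Row}_1.$$
Name its outputs $x,\bar z,(\bar a_1,b_1),\dots,(\bar a_m,b_m),(d,d')$. By (1), $x\in[\![\mathtt{Front}]\!](q')$ iff there are functions $F_1,\dots,F_m,\kappa$ such that $q'$ contains all output tuples with this $x$, with $b_j=F_j(\bar a_j)$ for all $j$, and with $d'=\kappa(d)$.

For tuples, write $\Delta(\bar a,\bar a')=\bigvee_i(a_i\oplus a_i')$. Consider the following implications, each of the form $s=0\Rightarrow t=0$:
$$\begin{array}{lrcll}
\text{(C1)}& d'\wedge\Delta(\bar a_j,\bar a_l)=0&\Rightarrow&d'\wedge(b_j\oplus b_l)=0&\quad\text{whenever }f_j=f_l,\\
\text{(C2)}& d'\wedge\bigvee_j\Delta(\bar a_j,\bar\tau_j)=0&\Rightarrow&d'\wedge\hat e=0,\\
\text{(C3)}& d=0&\Rightarrow&d'=0,\\
\text{(C4)}& 0=0&\Rightarrow&d\wedge\neg d'=0.
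\end{array}$$
Let $W$ be a deterministic atom with guard true that outputs all these pairs $(s,t)$, followed by $w=(\bar a_{j_0},b_{j_0})$. It needs state only to compute $\mathsf{sh}$. With one $\mathtt{Test}$ for each implication, put
$$H_E=\mathtt{Front}\,;W\,;(\mathtt{Test}\parallel\dots\parallel\mathtt{Test}\parallel\mathtt{Id}^3).$$
By (1) and (5), the last factor establishes $q$ iff
$$\text{all the implications hold, and either }w\in q\text{ or some premise is false.}\tag{6}$$
So $x\in[\![H_E]\!](q)$ iff some $F_1,\dots,F_m,\kappa$ make (6) true for all $\bar z,\bar a_1,\dots,\bar a_m,d$.

*From a solution to the functions.* Take a solution with $\operatorname{graph}(g)\subseteq q$. Let $F_j$ interpret $f_j$. Put $\kappa(0)=0$, and $\kappa(d)=1$ for $d\ne0$. Then (C3), (C4) and $w\in q$ always hold.

If $d'=0$, the conclusions of (C1) and (C2) hold. If $d'=1$, then (C1) holds because $F_j=F_l$. In this case the premise of (C2) forces each $b_j$, by induction on $j$, to be the value of occurrence $j$. It follows that $\hat e=e(\bar z)=0$.

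*From the functions to a solution.* Suppose that (6) always holds. By (C3) and (C4), $\kappa(0)=0$ and $\kappa(1)=1$.

First take $d=1$. By (C1), $F_j=F_l$ whenever $f_j=f_l$, so the $F_j$ define an interpretation of the unknowns. For any $\bar z$, choose $\bar a_j=\bar\tau_j$ successively for $j=1,\dots,m$. Then (C2) gives $e(\bar z)=0$.

Now take $d=0$. All premises are true, so (6) gives $w\in q$ for every $\bar a_{j_0}$. Thus $\operatorname{graph}(g)\subseteq q$. ∎

### 7.2 From First-Order Sentences to Equations

Equations cannot directly state a disjunction or say that a trace is a singleton. We introduce an unknown $\Diamond$ intended to test whether its argument is nonzero. Its axioms force this meaning on a nonempty set of time instants, which is enough.

**Lemma 10.** *Let $\Phi$ be a first-order sentence in the language of Boolean algebras with additional function symbols. One can compute a finite set $E(\Phi)$ of equations, with further unknowns, such that:*

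1. *every expansion of $\mathcal P(\mathbb N)$ that satisfies $\Phi$ extends to one that satisfies $E(\Phi)$;*
2. *for every expansion of $\mathcal P(\mathbb N)$ that satisfies $E(\Phi)$, there is a nonempty $K\subseteq\mathbb N$ such that each additional symbol $f$ of $\Phi$ obeys*
$$K\cap f(a_1,\dots,a_n)=K\cap f(a_1\cap K,\dots,a_n\cap K),\tag{7}$$
*and $\mathcal P(K)$, with the operations $f^K(\bar a)=K\cap f(\bar a)$, satisfies $\Phi$.*

*Proof.* Skolemize $\Phi$ to $\forall\bar z\,\varphi$, with $\varphi$ quantifier-free. Let $\varphi^\circ$ be the term obtained by replacing each atomic formula $s=t$ with $\neg\Diamond(s\oplus t)$ and reading connectives as Boolean operations. The equations are
$$\Diamond0=0,\qquad a\wedge\Diamond a=a,\qquad\Diamond(a\wedge\Diamond b)=\Diamond a\wedge\Diamond b,\qquad\varphi^\circ=1,$$
together with, for each additional symbol and each Skolem symbol $f$,
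$$\Diamond b\wedge f(a_1,\dots,a_n)=\Diamond b\wedge f(a_1\wedge\Diamond b,\dots,a_n\wedge\Diamond b).$$

For part 1, choose Skolem functions, and put $\Diamond0=0$ and $\Diamond a=1$ for $a\ne0$.

For part 2, fix a singleton $o$ and let $K=\Diamond o\supseteq o$. Taking $b=o$ gives (7), also for the Skolem symbols. So $a\mapsto a\cap K$ is a homomorphism onto $\mathcal P(K)$ with the operations $f^K$.

Let $0\ne a\subseteq K$. Then $\Diamond a=\Diamond(a\wedge\Diamond o)=\Diamond a\wedge K$, and therefore
$$\Diamond(o\wedge\Diamond a)=K\wedge\Diamond a=\Diamond a\ne0.$$
Thus $o\wedge\Diamond a$ is nonzero, so it equals $o$, and the display gives $\Diamond a=K$.

For arbitrary $a$ we have $K\wedge\Diamond a=\Diamond(a\wedge K)$. This is $K$ if $a$ meets $K$, and $0$ otherwise. Hence, for $\bar z$ in $\mathcal P(K)$, the value $K\wedge\neg\Diamond(s\oplus t)$ is $K$ if $s=t$ holds in $\mathcal P(K)$, and $0$ otherwise. The same correspondence holds for Boolean combinations. Since $K\wedge\varphi^\circ=K$, the formula $\varphi$ holds in $\mathcal P(K)$. ∎

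### 7.3 Encoding Arithmetic

On atoms of a power set algebra, that is, on singletons, write $a<b$ for $g(a,b)=0$. Let $\mathit{Std}$ be the first-order sentence stating that:

- $<$ is a strict linear order on the atoms, with no greatest element;
- every nonzero element contains a $<$-least atom;
- every atom other than the least has an immediate predecessor.

For nonempty $K$, this holds in $\mathcal P(K)$ iff $<$ has order type $\omega$. Let $\mathit{Arith}$ state that two further symbols map pairs of atoms to atoms and obey the recursion equations of addition and multiplication for this order.

Given an arithmetic formula $\psi(x,\mathcal X,\mathcal Y)$ as in §2, form $\psi^*$ as follows. Number variables range over atoms, set variables range over all elements, and membership becomes inclusion. The free set variable $x$ becomes $\mathsf x$. The formula $\mathcal X(a)$ becomes $g(a,0)=0$, and $\mathcal Y(a)$ becomes $h(a)=0$ for a new symbol $h$. The two uses of $g$ are independent, because $0$ is not an atom.

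If $\mathcal P(K)$ satisfies $\mathit{Std}\wedge\mathit{Arith}$, the order identifies $K$ with $\mathbb N$. Under this identification, $\psi^*$ has the standard meaning of $\psi$.

**Lemma 11.** *The following diagrams can be computed. All have Boolean wires, and their only feedback subterms are $\mathtt{Angel}$ and $\mathtt{Assume}$.*

1. *From a $\Sigma^2_1$ sentence, a diagram without memory that denotes $\mathsf{Skip}$ if the sentence is true, and $\mathsf{Fail}$ otherwise.*
2. *From a $\Pi^2_2$ sentence, diagrams $C,C'$ without memory such that $C\preceq C'$ iff the sentence is true.*
3. *From a $\Sigma^2_1$ definition of $p\subseteq\mathbb B^\omega$, a diagram with memory that denotes $\{p\}$.*

*Proof.* By Lemma 9 and (2), the diagram
$$C_E=\mathtt{Split}\,;\big((H_E\,;\mathtt{Sink})\parallel\mathtt{Id}\big)$$
denotes the assertion that $E$ has a solution at the input $x$.

(1) For the sentence $\exists\mathcal Y\,\psi$, take $E=E(\mathit{Std}\wedge\mathit{Arith}\wedge\psi^*)$. It mentions neither $\mathsf x$ nor $\mathsf{sh}$. By Lemma 10, it has a solution iff the sentence is true. Use $C_E$.

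(2) For the sentence $\forall\mathcal X\exists\mathcal Y\,\psi$, take
$$E=E\big(\mathit{Std}\Rightarrow(\mathit{Arith}\wedge\psi^*)\big),\qquad C=\mathtt{Sink}\,;\mathtt{Row}_2,\qquad C'=H_E.$$
The minimal sets that $C$ establishes are the graphs of binary functions, and every set it establishes contains one. By Lemma 9, $C\preceq C'$ iff every binary function $g$ extends to a solution of $E$.

Suppose that the sentence is true, and take any $g$. If $\mathit{Std}$ fails, the implication holds for any values of the other symbols. If $\mathit{Std}$ holds, interpret addition and multiplication by recursion, and choose $h$ from a witness $\mathcal Y$ for the $\mathcal X$ coded by $g$. In both cases Lemma 10(1) gives a solution.

Conversely, suppose that every $g$ extends to a solution, and fix $\mathcal X$. Choose $g$ with values in $\{0,1\}$ such that
$$g(\{i\},\{j\})=0\iff i<j,\qquad g(a,0)=0\iff a\in\mathcal X,\qquad g(a,1)=0\iff a=0.$$
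Extend it to a solution, and take $K$ from Lemma 10(2). By (7),
$$K\cap g(\mathbb N\setminus K,1)=K\cap g(0,K)=K\cap g(0,1)=0.$$
As $K$ is nonempty, $g(\mathbb N\setminus K,1)=0$, so $K=\mathbb N$. Now $\mathit{Std}$ holds with the usual order. Hence $\psi(\mathcal X,\mathcal Y)$ holds for the $\mathcal Y$ coded by $h$.

(3) Let $p=\{x:\exists\mathcal Y\,\psi(x,\mathcal Y)\}$. Let $\Phi$ be the conjunction of $\mathit{Std}\wedge\mathit{Arith}\wedge\psi^*$ with the statement that $\mathsf{sh}$ maps each atom to its $<$-successor. Apply Lemma 10, counting $\mathsf x$ and $\mathsf{sh}$ among the additional symbols.

If $x\in p$, part 1 of that lemma gives a solution at $x$. Conversely, take a solution at $x$ and its set $K$. Equation (7), applied to $\mathsf{sh}(\{i\})$, shows that $i+1\in K$ implies $i\in K$. The successor statement shows that $i\in K$ implies $i+1\in K$. So $K=\mathbb N$, the order is the usual one, and $x\in p$. Use $C_{E(\Phi)}$. ∎

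### 7.4 Upper Bound and Completeness

**Lemma 12.** *The relation $x\in[\![C]\!](q)$ is $\Sigma^2_1$, uniformly in the diagram $C$, the trace $x$ and the predicate $q$. Input-receptiveness is also $\Sigma^2_1$.*

*Proof.* A *claim* is a well-typed triple $(C,x,q)$. It is *true* if $x\in[\![C]\!](q)$. A set $\mathcal S$ of claims is a *certificate* if each member $(C,x,q)$ meets the appropriate condition below.

- If $C$ is an atom, the claim is true.
- If $C=C_1;C_2$, then $\mathcal S$ contains some $(C_1,x,p)$, and contains $(C_2,z,q)$ for all $z\in p$.
- If $C=C_1\parallel C_2$ and $x=(x_1,x_2)$, then $\mathcal S$ contains claims $(C_i,x_i,p_i)$ with $p_1\times p_2\subseteq q$.
- If $C=\mathtt{fdbk}(D)$, there are $u$ and $(P_k)$ satisfying Lemma 2(b) such that $\mathcal S$ contains $(D^{(k+1)},(u,x),P_k^\uparrow)$ for all $k$.

Every member of a certificate is true, by lexicographic induction on the nesting depth of feedback and the size of the diagram.

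Conversely, each true claim meets its condition using at most continuum many true claims. Choose these, and repeat $\omega$ times. In this way any set of at most continuum many true claims extends to a certificate of at most that size.

Such a certificate can be indexed by subsets of $\mathbb N$ and coded by one subset of $\mathcal P(\mathbb N)$. Since types are finite, a sequence $(P_k)$ is coded by a subset of $\mathbb N$. The four conditions then quantify only over numbers and sets of numbers. Thus the existence of a certificate containing $(C,x,q)$ is a $\Sigma^2_1$ statement. For input-receptiveness, require the certificate to contain $(C,x,\top)$ for every $x$. ∎

**Theorem 3.** *For arbitrary diagrams, validity and input-receptiveness are $\Sigma^2_1$-complete, and refinement is $\Pi^2_2$-complete. Hardness holds for Boolean diagrams without memory in which feedback is applied only to $\mathtt{Split}$ and $\mathtt{Xor}$. With all three features, the legal sets of diagrams with one Boolean input are exactly the $\Sigma^2_1$ sets.*

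*Proof.* Lemma 12 gives the $\Sigma^2_1$ upper bounds. Refinement says that, for all $x$ and $q$ and every coded certificate containing $(C,x,q)$, there is one containing $(C',x,q)$. This is $\Pi^2_2$. Lemma 11 gives the lower bounds and realizes every $\Sigma^2_1$ set. ∎

**Corollary 2.** *One can construct a stateless Boolean diagram, with choice and algebraic loops, that is equivalent to $\mathtt{Id}$ if the continuum hypothesis holds and denotes $\mathsf{Fail}$ otherwise.*

*Proof.* The continuum hypothesis holds iff $\mathcal P(\mathbb N)$ has a linear order in which each element has countably many predecessors. For one direction, take a well-order of type $\omega_1$. For the other, any subset of size $\aleph_1$ is cofinal, so $\mathcal P(\mathbb N)$ is a union of $\aleph_1$ countable sets.

A countable family of subsets of $\mathbb N$ is coded by one subset. The existence of such an order is therefore a $\Sigma^2_1$ sentence, and Lemma 11(1) applies. ∎

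Assertions belong to the *guarded* transformers of [1], the class that contains the semantics of all atomic components. Membership in this class does not make a diagram simplifiable, even if the resulting atom may use infinite types.

**Corollary 3.** *There is a Boolean diagram, using all three features, that denotes an assertion and is equivalent to no quantified linear temporal logic (QLTL) component or first-order symbolic transition system over finite types, $\mathbb N$, $\mathbb Z$ and $\mathbb R$ with Borel operations and relations.*

*Proof.* By induction on formulas, the legal set of every such atomic component is projective.

Let $p$ be the set of codes of pairs $(\theta,a)$, where $\theta$ is a formula of second-order arithmetic that is true of $a\subseteq\mathbb N$. This set is $\Sigma^2_1$: existentially quantify a satisfaction predicate that obeys Tarski's clauses. It is not projective, by diagonalization. Apply Lemma 11(3). ∎

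## 8 Diagrams with at Most One Feature

Call a relation on traces *regular* if it is definable in the monadic second-order theory of $(\mathbb N,<)$. This theory is decidable by Büchi's theorem [6].

**Theorem 4.** *From a diagram with at most one of the three features one can compute a demonic or angelic form consisting of regular relations. Validity, input-receptiveness and refinement are decidable for such diagrams.*

*Proof.* The second claim follows from the first, using (3), (4) and Büchi's theorem. There are three cases.

*Memory only.* By [1, §5.7.2], a deterministic component without algebraic loops can be effectively simplified to an equivalent deterministic atom. Over finite types, that atom has a regular demonic form.

*Choice only.* We strengthen Lemma 5 by induction. The trace $c$ may now have any finite type, and we require
$$F(x,c)(t)=f(x(t),c(t)),\qquad p=\{x:\forall t\ \pi(x(t))\},$$
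where $f$ respects $\mathbf{OI}$. Atoms have this form, and serial and parallel composition preserve it.

For feedback, write $f=(f^u,f^y)$, where $f^u$ ignores its first input. In the proof of Lemma 5, $\lambda$ is then obtained by applying $f^u$ to $x$ and $c_1$ letter by letter. The new function is
$$f^y(f^u(\xi,c_1),\xi,c_0).$$
The new guard is $\forall c\ \pi(f^u(\xi,c),\xi)$. Indeed, every trace produced by $f^u$ is visited from every $u$, and if all of them are legal then each of them is safe.

*Algebraic loops only.* Call a sequence of relations on letters *stable* if it is computable and constant from a known index on. We show that in Lemma 7 the set $M$ is regular and
$$(x,y)\in r\iff\forall t\ r_t(x(t),y(t))$$
for a stable sequence $(r_t)$. Such an $r$ is regular. Atoms have this form, and the serial and parallel rules preserve it.

For feedback, each $t$ and input letter $\xi$ determine a finite graph on $U\times Y$. It has an edge from $(a,\eta)$ to $(a',\eta')$ iff $r_t((a,\xi),(a',\eta'))$. The second coordinate of a starting vertex is irrelevant, so we omit it. A path of length $n$ from $u$ is an independent choice, for each $t$, of a walk of length $n$ from $u(t)$ in the graph for $(t,x(t))$.

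In the graph for $(t,\xi)$, define:

- $r'_t(\xi,\eta)$ iff there are $a,b$ with walks from $a$ to $(b,\eta)$ of every length $n\ge t+2$;
- $\alpha_t(a,\xi)$ iff there are walks of every length from $a$;
- $\beta_t(a,\xi)$ iff two walks from $a$, of lengths $t+2\le n<n'$, have different ends.

A path of length $k+1$ is compared with a limit at position $t$ exactly when $k+1\ge t+2$. Shorter walks at that position exist by truncation. So the relation $r'$ of Lemma 4 is given by $(r'_t)$. Likewise, condition (ii) of that lemma is
$$\forall t\ \alpha_t(u(t),x(t))\ \ \wedge\ \ \exists t\ \beta_t(u(t),x(t)).$$

The graphs are constant from a known index on. The Boolean powers of a finite adjacency matrix are ultimately periodic, with computable threshold and period. Hence all three sequences are computable.

For $t$ beyond both the known index and these thresholds, the powers with exponent $n\ge t+2$ range over the whole cycle. The pairs of powers with $t+2\le n<n'$ range over all pairs from the cycle. So all three sequences are stable, and $M'$ is regular. ∎

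Theorems 1–4 establish Table 1.

## 9 Related Work

The closest work is [1], which extends [2] and supplies our language, semantics and decision problems. Its predecessor, the theory of relational interfaces [4], restricts feedback to connections without same-step dependence and equates the connected wires. Instantaneous feedback for non-deterministic and non-input-receptive systems is studied in [3], by iteration from an unknown value in the tradition of [22]. Both operators differ from the one studied here, and we make no undecidability claim for them.

The product of transformers comes from Back and Butler [5]. Its defining formula is also Barwise's definition of branching for monotone quantifiers [11]. Van Benthem, Ghosh and Liu [12] discuss the connection between simultaneous games and branching quantifiers. Such quantifiers were introduced by Henkin [8], and Enderton [9] and Walkoe [10] showed that they express existential second-order logic. Implications (C1) and (C2) follow that classical translation. The additional row $(d,d')$ deals with a problem particular to RCRS: a false premise makes a test establish every postcondition.

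The axioms for $\Diamond$ are Halmos's axioms for monadic Boolean algebras [13]. Encoding first-order sentences by equations through a zero test goes back to McKenzie [14]. Lemma 10 adapts this idea so that the resulting model is still a full power set, which is what makes the arithmetic standard.

Third-order complexity is known for other temporal formalisms. Satisfiability is $\Sigma^2_1$-complete for HyperCTL* [15] and for HyperQPTL [16]. Our upper bound shares with [15] the use of witnesses of size continuum. In those problems, the third-order quantifier comes from the search for a model. In Theorem 3 it comes from the semantics of a given finite diagram, which need not contain temporal operators or state.

Undecidability results for iterated Mealy machines include [18] and [19]. The periodic columns of one-way cellular automata are used for computation in [20], and repeating a computation in nested blocks goes back to Robinson [17]. Lemma 8 is a construction in this tradition. Composing the maps in reverse order in Lemma 5 is the device used in coupling from the past [21].

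## 10 Conclusion

We determined the exact degrees of validity, input-receptiveness and refinement for RCRS diagrams over finite types, for every combination of memory, choice and algebraic loops. For diagrams with memory and feedback, removing either hypothesis of the simplification theorem of [1] makes all three problems undecidable. A decision procedure covering either larger class would have to change the semantics.

Several questions remain:

- What is the computational complexity of the decidable cases, when atoms are given as Boolean circuits?
- Are the three problems decidable for stateless diagrams with choice and algebraic loops, if one operand of every parallel composition must be a bundle of wires?
- What replaces Table 1 for the feedback operator of [3]? The lower bounds of §7 use feedback only through (5), so they persist for any operator that gives $\mathtt{Angel}$ and $\mathtt{Assume}$ those meanings.
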